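\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}

\title{Tight-FSI: Optimal Tensor-Train Rank and a One-Pass Algorithm\\ for Faithful Shapley Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Faithful Shapley Interaction (FSI) index of order $\ell$ is a linear operator on the $2^d$ coalition values of a game. Kim and Lee represented it with Tensor-Train (TT) rank $O(\ell d)$ and applied it in $O(\ell^2d^3\,2^d)$ time and $O(\ell d\,2^d)$ memory. We determine its TT-rank at every order $\ell<d$ and every accuracy. The least rank that achieves error $\eps\in[0,1]$ on all games bounded by one is
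\[
\Theta\Bigl(\min\{\ell,d-\ell\}\cdot\min\bigl\{d,\sqrt{d\,(\ell+\ln(1/\eps))}\bigr\}\Bigr).
\]
For fixed order and fixed positive error, the optimal rank is therefore $\Theta(\sqrt d)$. We also compute FSI \emph{exactly} in $O(\ell\,2^d)$ operations, which is optimal for each fixed order. For $\ell\le d/3$ the algorithm reads the game once and uses memory proportional to the number of output scores.
\end{abstract}

\section{Introduction}

A Shapley value assigns one number to each feature, so it cannot describe effects that arise only when several features act together. Interaction indices assign numbers to sets of features. The \textbf{Faithful Shapley Interaction (FSI)} index of Tsai, Yeh and Ravikumar~\cite{tsai} takes these numbers to be the coefficients of the best degree-$\ell$ fit to the game under the Shapley kernel.

Direct evaluation of FSI is expensive. In TT-FSI, Kim and Lee~\cite{ttfsi} showed that the map from a game to its scores is a Matrix Product Operator (MPO) of TT-rank $O(\ell d)$. They obtained core storage $O(\ell d^2)$ and running time $O(\ell^2d^3\,2^d)$. This leaves two questions: how much of that rank is necessary, and whether the cost per coalition must grow with $d$. We answer both.

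\paragraph{Our Approach.} We start by factoring the coefficients of FSI. The factorization writes the operator as a one-dimensional integral of MPOs of rank $\ell+1$, which Gaussian quadrature turns into a short sum. To show that no other construction does better, we apply an arbitrary MPO to a family of test games and obtain a perturbed block-triangular matrix. A determinant argument shows that a constant fraction of its rank survives the perturbation. The same factorization recovers the scores from the low-order moments of the weighted game, which can be collected in one pass.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Smaller representation.} We construct an MPO with error $\eps$ whose rank \emph{and} total core storage are $O(\ell\sqrt{d(\ell+\ln(1/\eps))})$. We also construct an exact MPO for which both are $O(d\min\{\ell,d-\ell\})$.
\item \textbf{Matching lower bound.} The smaller of these two ranks is optimal among all MPOs, simultaneously in $d$, $\ell$ and $\eps$ (Theorem~\ref{thm:rank}).
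\item \textbf{Faster exact algorithm.} We reduce the time from $O(\ell^2d^3\,2^d)$ to $O(\ell\,2^d)$ at every order. For $\ell\le d/3$ we also reduce the memory from $O(\ell d\,2^d)$ to the output size, which is $O(d^\ell)$ (Theorem~\ref{thm:time}).
\end{enumerate}

\section{Background}

This section fixes notation for games, for FSI and for tensor trains. Sets $S,T,U,R,Q,I$ have sizes $s,t,u,r,q,i$. We write $(x)_j=x(x+1)\cdots(x+j-1)$ and $N=\sum_{s\le\ell}\binom ds$.

\subsection{Cooperative Games}

A game is a function $v:2^{[d]}\to\RR$. Its M\"obius transform $a=\mu v$ is given by $a(T)=\sum_{U\subseteq T}(-1)^{t-u}v(U)$, and its multilinear extension is $\sum_Ta(T)\prod_{k\in T}x_k$. Differentiating the extension in the variables of $S$ and evaluating at $(p,\dots,p)$ gives
\begin{equation}\label{eq:D}
D_Sv(p)=\sum_{T\supseteq S}a(T)\,p^{t-s}=\bigl(B_p^{\otimes d}v\bigr)_S,
\qquad B_p=\begin{pmatrix}1-p&p\\-1&1\end{pmatrix}.
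\end{equation}
In particular, $\mu=B_0^{\otimes d}$.

\subsection{Faithful Shapley Interactions}

For $1\le s\le\ell$, the score of $S$ has the closed form~\cite[Theorem 19]{tsai}
\begin{equation}\label{eq:closed}
E_S=a(S)+(-1)^{\ell-s}\frac{s}{\ell+s}\binom\ell s\sum_{T\supset S,\ t>\ell}\frac{\binom{t-1}{\ell}}{\binom{t+\ell-1}{\ell+s}}\,a(T).
\end{equation}
The \emph{FSI operator} is the $2^d\times2^d$ matrix $F$ with $(Fv)_S=E_S$ for $1\le s\le\ell$ and $(Fv)_S=0$ otherwise.

\subsection{Tensor-Train Rank}

Identify subsets with bit strings. An MPO for a matrix $G$ is a factorization
\[
G[\sigma,\tau]=G^{(1)}_{\sigma_1\tau_1}G^{(2)}_{\sigma_2\tau_2}\cdots G^{(d)}_{\sigma_d\tau_d}
\]
into matrix-valued \emph{cores}, where the first factor is a row and the last is a column~\cite{oseledets}. The inner dimensions are the \emph{bond dimensions}. The TT-rank $\rk(G)$ is the least possible value of the largest bond dimension. It is subadditive, and it does not increase when $G$ is multiplied by a Kronecker product of $2\times2$ matrices.

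Let $\|G\|_\infty$ be the largest $\ell_1$ norm of a row of $G$, and define
\[
\rk_\eps(F)=\min\{\rk(G):\|F-G\|_\infty\le\eps\}.
\]
The constraint says that every score of every game $v$ is correct to within $\eps\max_U|v(U)|$. We do not assume $v(\emptyset)=0$. An MPO that is accurate only on games with $v(\emptyset)=0$ can be composed with $v\mapsto v-v(\emptyset)$, which at most doubles its rank and its error.

\section{Related Work}

\paragraph{Integral Formulas and Quadrature.} Owen~\cite{owen} expressed the Shapley value as an integral along the diagonal of the cube. Tsai et al.~\cite[Proposition 22]{tsai} did the same for the top-order FSI scores. Gauss--Legendre quadrature is applied to such integrals in Quadrature-TreeSHAP~\cite{qtree}, which builds on TreeGrad, and in QuadraSHAP~\cite{quadra}. QuadraSHAP is the closest precedent for our upper bound. It treats Shapley values of product games and tensor networks, and it certifies small node counts by estimates on Bernstein ellipses. We use the same idea for all orders of FSI, uniformly over bounded games. Our lower bound applies to arbitrary MPOs, whether or not they come from a quadrature rule.

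\paragraph{Efficient Computation.} Evaluating~\eqref{eq:closed} with one fast M\"obius transform and one zeta transform per output order takes $O(\ell d\,2^d)$ operations. Recent circuits for Kronecker powers~\cite{tomar} lower this to $O(\ell d^{1/2+\delta}2^d)$. Our sweep uses the trimming idea of Bj\"orklund et al.~\cite{trim}. Its operation count parallels the known $O(\ell\,2^d)$ cost of evaluating a degree-$\ell$ polynomial on the Boolean cube~\cite{fes}. Our contribution to this part is the reduction of FSI to a single such sweep. Other forms of the FSI coefficients appear in~\cite{insta}, and formulas for tree models appear in~\cite{proxy}.

\paragraph{Tensor Networks and Approximate Rank.} Marzouk, Bassan and Katz~\cite{marzouk} compute SHAP values of tensor-train models. Katar~\cite{katar} studies the ranks of the game, whereas we study those of the operator. Bounding approximate rank through the nuclear norm is a standard method in communication complexity~\cite{ls}. Our test games rely on a bound for Bernstein coefficients of the kind proved by Vinayak et al.~\cite{vinayak}; see also~\cite[Appendix F]{majority}. We prove the version we need, which has no polynomial prefactor.

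\paragraph{Relation to TT-FSI.} The operator viewpoint, the use of bond indices as counters, and precontraction with $\mu$ all come from Kim and Lee~\cite{ttfsi}. For $\ell\le d/2$ we keep their counter for $|S|$ and replace their counter for $|T|$ by a quadrature node. In that range, our lower bound shows that their rank $O(\ell d)$ is optimal for \emph{exact} representation, so any asymptotic saving must allow some error. Our time and memory improvements involve no error.

\section{Method: Tight-FSI}

\subsection{Overview}

\begin{theorem}[Optimal TT-rank]\label{thm:rank}
For all $1\le\ell<d$ and $0\le\eps\le1$,
\[
\rk_\eps(F)=\Theta\Bigl(\min\{\ell,d-\ell\}\cdot\min\bigl\{d,\sqrt{d\,(\ell+\ln(1/\eps))}\bigr\}\Bigr),
\]
where the constants are absolute and $\ln(1/0)=\infty$. The upper bound is attained by an explicit MPO whose total core storage has the same order as its rank.
\end{theorem}

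We count exact arithmetic operations, and we measure memory in stored numbers.

\begin{theorem}[Exact computation]\label{thm:time}
Let $1\le\ell\le d$. All FSI scores of an arbitrary game can be computed in each of the following ways:
\begin{enumerate}
\item[(a)] in one pass over the game, with $(\ell+3)2^d+O(\ell^3N)$ operations and $O(N)$ memory;
\item[(b)] with $O(\ell\,2^d)$ operations, where the algorithm of (a) attains this bound if $\ell\le d/3$;
\item[(c)] by a linear circuit with $O_\delta(\ell^{1/2+\delta}\,2^d)$ gates, for every $\delta>0$.
\end{enumerate}
Every exact algorithm must read all $2^d$ values.
\end{theorem}

\paragraph{Roadmap.} We factor the coefficients (\S\ref{sec:factor}), construct the MPOs (\S\ref{sec:mpo}), show that they are optimal (\S\ref{sec:lower}), give the exact algorithm (\S\ref{sec:sweep}), and compare costs (\S\ref{sec:cost}). Proofs are in Appendix~\ref{app:proofs}.

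\subsection{Factoring the FSI Operator}\label{sec:factor}

\begin{lemma}[Factored weights]\label{lem:factor}
For $1\le s\le\ell$ we have $E_S=\sum_{T\supseteq S}w(s,t)\,a(T)$, where
\begin{equation}\label{eq:w}
w(s,t)=\frac{(s)_\ell}{(t)_\ell}\sum_{j=0}^{\ell-s}(-1)^j\binom{t-s}{j}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:b}
E_S=(s)_\ell\sum_{R\supseteq S,\ r\le\ell}(-1)^{r-s}\,b_R,
\qquad b_R=\sum_{T\supseteq R}\frac{a(T)}{(t)_\ell}.
\end{equation}
\end{lemma}

Formula~\eqref{eq:w} covers both terms of~\eqref{eq:closed} at once. Since $1/(t)_\ell$ is a beta integral, it gives an integral formula at every order.

\begin{lemma}[Integral representation]\label{lem:int}
For $1\le s\le\ell$ we have $E_S=\int_0^1\psi_s(p)\,D_Sv(p)\,dp$, where
\[
\psi_s(p)=\frac{(s)_\ell}{(\ell-1)!}\sum_{j=0}^{\ell-s}\frac1{j!}\frac{d^j}{dp^j}\Bigl[p^{s+j-1}(1-p)^{\ell-1}\Bigr].
\]
The polynomial $\psi_s$ has degree at most $s+\ell-2$ and satisfies $|\psi_s|\le32^\ell$ on $[0,1]$. The polynomial $\psi_\ell$ is the $\mathrm{Beta}(\ell,\ell)$ density. It is at most $2\ell$ on $[0,1]$ and at least $(3/4)^\ell$ on $[1/4,3/4]$.
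\end{lemma}

We set $\psi_s=0$ and $w(s,t)=0$ when $s=0$ or $s>\ell$.

\subsection{FSI as a Low-Rank MPO}\label{sec:mpo}

\paragraph{Intuition: Why a Square Root?} The function $D_Sv(p)$ averages over coalitions whose size is about $pd\pm\sqrt d$. In the interior of $[0,1]$ it therefore varies only on the scale $1/\sqrt d$. Thus about $\sqrt d$ values of $p$ can replace an exact count of the coalition size.

\paragraph{Core Construction.} Let $p_1,\dots,p_n$ and $\lambda_1,\dots,\lambda_n$ be the Gauss--Legendre nodes and weights on $[0,1]$. The weights are positive and sum to one, and the rule is exact up to degree $2n-1$. Define
\[
(F_nv)_S=\sum_{j=1}^n\lambda_j\,\psi_s(p_j)\,D_Sv(p_j).
\]
Take bond states $(j,s)$ with $1\le j\le n$ and $0\le s\le\ell$. On output bit $\sigma$ and input bit $\tau$, move from $(j,s)$ to $(j,s+\sigma)$ with weight $B_{p_j}[\sigma,\tau]$, provided that $s+\sigma\le\ell$. Give $(j,0)$ the initial weight $\lambda_j$, and give $(j,s)$ the final weight $\psi_s(p_j)$. By~\eqref{eq:D}, this is an MPO for $F_n$ of rank at most $(\ell+1)n$. Every site uses the same sparse core, so the total storage is $O(\ell n)$.

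\begin{lemma}[Quadrature error]\label{lem:quad}
For $n\ge\ell$ we have $\|F-F_n\|_\infty\le6\cdot64^\ell\exp\bigl(-2(n-\ell+1)^2/d\bigr)$. If $2n\ge d+\ell-1$, then $F_n=F$.
\end{lemma}

\paragraph{High Orders.} When $\ell>d/2$, it is cheaper to count the features absent from $T$. Comparing rows with~\eqref{eq:closed} gives
\begin{equation}\label{eq:high}
F=\mu-e_\emptyset e_\emptyset^\top+C\mu,
\qquad C[S,T]=\mathbf 1[S\subseteq T,\ t>\ell]\,\bigl(w(s,t)-\mathbf 1[s=t]\bigr),
\end{equation}
where $e_\emptyset$ is the coordinate vector of the empty set. An MPO for $C$ enforces $S\subseteq T$ bit by bit, keeps the counters $s\le d$ and $d-t\le d-\ell-1$, and applies the weight at the end. Hence $\rk(F)\le(d+1)(d-\ell)+2$. After precontraction with $\mu$, all sites again share one core with $O(1)$ nonzero entries per state.

\subsection{Matching Lower Bound}\label{sec:lower}

Split the features into a left half of size $d_1=\lfloor d/2\rfloor$ and a right half of size $d_2=\lceil d/2\rceil$. A \emph{probe} on a half is a pair $(S,v)$ consisting of a subset of that half and a game on it. Given lists of left probes $(S,v)$ and right probes $(S',v')$, the \emph{probe matrix} of an operator $G$ has entries
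\[
\bigl(G(v\otimes v')\bigr)_{S\cup S'}.
\]
Cutting an MPO at the middle bond writes $G$ as a sum of at most $\rk(G)$ Kronecker products of a left and a right operator. Every probe matrix therefore has rank at most $\rk(G)$.

We choose probes for which the exact probe matrix is block triangular. Its smallest singular value is hard to control, but its determinant depends only on the diagonal blocks. The following lemma shows that the determinant is enough. Here $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_*$ is the sum of the singular values.

\begin{lemma}[Rank from a determinant]\label{lem:det}
Let $X,Y$ be $\nu\times\nu$ matrices with $\|X\|_2\le\Lambda$, $|\det X|\ge\gamma^\nu$ and $\|X-Y\|_*\le\nu\beta$, where $0<\beta<\gamma$. Then
\[
\rank Y\ge\nu\,\frac{\ln(\gamma/\beta)}{\ln(e\Lambda/\beta)}.
\]
\end{lemma}

We also need games of moderate size whose multilinear extensions equal prescribed polynomials on the diagonal.

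\begin{lemma}[Test games]\label{lem:bern}
Let $P$ be a real polynomial of degree at most $K\le m/2$ with $|P|\le1$ on $[0,1]$. Write $P(p)=\sum_{x=0}^mg(x)\binom mxp^x(1-p)^{m-x}$. Then $|g(x)|\le3e^{2K^2/m}$ for all $x$.
\end{lemma}

For $\ell\le d/2$, these games produce $\Theta(\ell)$ diagonal blocks of size $\Theta(K)$. Each block has size at least $(3/2)^\ell$ in every direction, up to a constant, while the error is amplified by about $e^{O(K^2/d)}$. We can therefore take $K^2/d$ proportional to $\ell+\ln(1/\eps)$.

\subsection{Exact Computation in One Pass}\label{sec:sweep}

For an explicitly given game, the dependence on coalition size can be handled by one multiplication per entry. Define the scaled Shapley kernel and the moments
\[
\omega_u=\frac{(u-1)!\,(d-u-1)!}{(\ell-1)!\,(d+\ell-1)!}\quad(0<u<d),
\qquad\omega_0=\omega_d=0,
\qquad M_Q=\sum_{U\supseteq Q}\omega_u\,v(U).
\]
For $0\le i\le r\le\ell$, define numbers $c(r,i,q)$ by expanding the following polynomial of degree $\ell-i$ in $u$:
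\begin{equation}\label{eq:xi}
\xi_{r,i}(u):=(-1)^{r-i}\,(d+\ell-i)_i\,(u)_{r-i}\,(d-u)_{\ell-r}
=\sum_{q=i}^{\ell}c(r,i,q)\binom{u-i}{q-i}.
\end{equation}

\begin{lemma}[Scores from moments]\label{lem:mom}
For $1\le r\le\ell$,
\begin{equation}\label{eq:mom}
b_R=(-1)^r\frac{(r-1)!\,(d+\ell-r-1)!}{(\ell-1)!\,(d+\ell-1)!}\,v(\emptyset)+\frac{v([d])}{(d)_\ell}
+\sum_{I\subseteq R}\ \sum_{Q\supseteq I,\ q\le\ell}c(r,i,q)\,M_Q.
\end{equation}
\end{lemma}

Algorithm~\ref{alg} collects the $N$ required moments from consecutive chunks of the value table. It does not form the M\"obius transform of $v$ or solve a linear system.

\begin{algorithm}[ht]
\caption{One-Pass Exact FSI}\label{alg}
\begin{algorithmic}[1]
\STATE $\kappa\gets\lceil\log_2N\rceil$, and $M_Q\gets0$ for all $|Q|\le\ell$
\FOR{each $W\subseteq[d]\setminus[\kappa]$}
\STATE $Z[V]\gets\omega_{|V|+|W|}\,v(V\cup W)$ for all $V\subseteq[\kappa]$, saving $v(\emptyset)$ and $v([d])$ when read
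\FOR{$k=1$ to $\kappa$}
\FOR{each $V\subseteq[\kappa]\setminus\{k\}$ with $|V\cap[k-1]|\le\ell$}
\STATE $Z[V]\gets Z[V]+Z[V\cup\{k\}]$
\ENDFOR
\ENDFOR
\STATE $M_Q\gets M_Q+Z[Q\cap[\kappa]]$ for all $|Q|\le\ell$ with $Q\setminus[\kappa]\subseteq W$
\ENDFOR
\RETURN the scores given by~\eqref{eq:mom} and~\eqref{eq:b}
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}\label{sec:cost}

\begin{table}[ht]
\centering\small
\caption{Exact FSI for an arbitrary game. Memory excludes the read-only input.}\label{tab}
\begin{tabular}{lll}
\toprule
Method&Operations&Memory\\
\midrule
TT-FSI~\cite{ttfsi}&$O(\ell^2d^3\,2^d)$&$O(\ell d\,2^d)$\\
Closed form with fast transforms&$O(\ell d\,2^d)$&$O(2^d)$\\
Closed form with the circuits of~\cite{tomar}&$O(\ell d^{1/2+\delta}2^d)$&not analyzed\\
Theorem~\ref{thm:time}(b)&$O(\ell\,2^d)$&$O(N)$ if $\ell\le d/3$, otherwise $O(2^d)$\\
Theorem~\ref{thm:time}(c)&$O(\ell^{1/2+\delta}2^d)$&not analyzed\\
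\bottomrule
\end{tabular}
\end{table}

\paragraph{Time and Memory.} In the first three rows of Table~\ref{tab}, the cost per coalition grows with $d$. In the last two it does not. For example, at $\ell=3$ Algorithm~\ref{alg} uses $6\cdot2^d+O(d^3)$ operations and $O(d^3)$ memory.

\paragraph{Rank and Core Storage.} For fixed $\ell$ and fixed $\eps>0$, the rank falls from $O(d)$ to $\Theta(\sqrt d)$ and the core storage falls from $O(d^2)$ to $O(\sqrt d)$. This matters when the game is itself a tensor train, so that $d$ can be large. If $v$ has TT-rank $\chi$, then $F_nv$ has TT-rank at most $(\ell+1)n\chi$. For $d=10^4$, $\ell=2$ and $\eps=10^{-6}$, Lemma~\ref{lem:quad} certifies $n=347$. The resulting MPO has $1041$ states, compared with about $3\cdot10^4$ in~\cite{ttfsi}.

\section{Conclusion}

We determined the exact and approximate TT-rank of the FSI operator up to absolute constants, for all orders $\ell<d$. We also showed that exact FSI costs $O(\ell)$ operations per coalition. For $\ell\le d/3$, one pass and output-sized memory suffice.

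\paragraph{Limitations and Future Work.} Our results concern exact arithmetic, and we report no experiments or floating-point analysis. The constants in the lower bound are not optimized. We prove the running time optimal only for fixed $\ell$. Like every exact method for arbitrary games, ours needs all $2^d$ coalition values.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Factorization and Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
The alternating sum in~\eqref{eq:w} equals $1$ for $t=s$ and $0$ for $s<t\le\ell$. For $t>\ell$ it equals $(-1)^{\ell-s}\binom{t-s-1}{\ell-s}$, and expanding the binomial coefficients gives
\[
\frac{s}{\ell+s}\binom\ell s\frac{\binom{t-1}{\ell}}{\binom{t+\ell-1}{\ell+s}}
=\frac{(s+\ell-1)!}{(s-1)!}\cdot\frac{(t-1)!}{(t+\ell-1)!}\cdot\binom{t-s-1}{\ell-s}.
\]
So~\eqref{eq:w} agrees with~\eqref{eq:closed} in all three cases. Formula~\eqref{eq:b} follows because $\binom{t-s}{j}$ counts the sets $R$ of size $s+j$ with $S\subseteq R\subseteq T$.
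\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
We have $(\ell-1)!/(t)_\ell=\int_0^1p^{t-1}(1-p)^{\ell-1}dp$. Hence
\[
\frac{(\ell-1)!}{(t)_\ell}\binom{t-s}{j}=\frac1{j!}\int_0^1p^{s+j-1}(1-p)^{\ell-1}\,\frac{d^j}{dp^j}\bigl[p^{t-s}\bigr]\,dp.
\]
Since $s\ge1$ and $j\le\ell-1$, the factor $p^{s+j-1}(1-p)^{\ell-1}$ vanishes to order at least $j$ at both endpoints. Integrating by parts $j$ times therefore produces the sign $(-1)^j$ and no boundary terms. Summing over $j$ gives $w(s,t)=\int_0^1\psi_s(p)p^{t-s}dp$. The integral formula now follows from~\eqref{eq:D}, and the degree bound is immediate.

The bracket in the definition of $\psi_s$ is a product of at most $2\ell-2$ factors equal to $p$ or $1-p$. By the product rule, the $j$th summand has modulus at most $\binom{2\ell-2}{j}$ on $[0,1]$. The prefactor is $\ell\binom{s+\ell-1}{\ell}\le\ell4^\ell$. Thus $|\psi_s|\le\ell16^\ell\le32^\ell$.

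Finally, $\psi_\ell(p)=(2\ell-1)\binom{2\ell-2}{\ell-1}(p(1-p))^{\ell-1}\le2\ell$. This is a probability density on $[0,1]$, so its maximum $\psi_\ell(1/2)$ is at least $1$. Therefore $\psi_\ell(p)\ge(4p(1-p))^{\ell-1}$, which is at least $(3/4)^\ell$ on $[1/4,3/4]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
The integrand $\psi_sD_Sv$ has degree at most $d+\ell-2$, which proves the exactness claim.

For the error bound, let $\max|v|\le1$ and $1\le s\le\ell$. Put $K=2(n-\ell+1)$ and $\eta=K/d$. By~\eqref{eq:D}, we have $|D_Sv(p)|\le2^s(|p|+|1-p|)^{d-s}$ for complex $p$. If $p=\sin^2(\theta/2)$, then $|p|+|1-p|=\cosh(\operatorname{Im}\theta)$. So the even trigonometric polynomial
\[
H(\theta)=D_Sv\bigl(\sin^2(\theta/2)\bigr)=\sum_kH_ke^{\mathrm ik\theta}
\]
is bounded by $A=2^\ell e^{d\eta^2/2}$ on the strip $|\operatorname{Im}\theta|\le\eta$.

We now use a classical estimate for functions analytic in a strip, due to Akhiezer, and include a short proof. Let $\widetilde H$ have Fourier coefficients
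\[
H_k\Bigl(e^{-K\eta}e^{k\eta}e^{-\eta|k-K|}+e^{-K\eta}e^{-k\eta}e^{-\eta|k+K|}-e^{-2K\eta}e^{-2\eta|k|}\Bigr).
\]
The numbers $H_ke^{\pm k\eta}$ are the coefficients of $H(\theta\mp\mathrm i\eta)$. Multiplication of the coefficients by $e^{-\eta|k\mp K|}$ or by $e^{-2\eta|k|}$ is convolution with a modulated Poisson kernel, so it does not increase the supremum norm. Thus, on the real line,
\[
|\widetilde H|\le3Ae^{-K\eta}=3\cdot2^\ell e^{-K^2/(2d)}.
\]
The expression in parentheses is even in $k$ and equals $1$ for $|k|\ge K$. Hence $H-\widetilde H$ is a polynomial in $p$ of degree less than $K$. Its product with $\psi_s$ has degree at most $K+2\ell-3=2n-1$, so the rule integrates it exactly. Both the integral and the rule are averages. The error is therefore at most $2\cdot32^\ell\max|\widetilde H|$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}, upper bound]
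For $\ell\le d/2$, use $F_n$ with
\[
n=\min\Bigl\{d,\ \ell-1+\Bigl\lceil\sqrt{(d/2)\ln(6\cdot64^\ell/\eps)}\Bigr\rceil\Bigr\},
\]
and note that $\ell\le\sqrt{d\ell}$. For $\ell>d/2$, the claimed order is $(d-\ell)d$, which~\eqref{eq:high} attains. The storage bounds were shown in \S\ref{sec:mpo}.
\end{proof}

\subsection{Lower Bound}

We use Mirsky's theorem~\cite{mirsky}: if $\rank Y=r$, then $\|X-Y\|_*\ge\sum_{k>r}\sigma_k(X)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. We also use the fact that $\|\cdot\|_*$ is at most the entrywise $\ell_1$ norm.

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $r=\rank Y$. If $r=\nu$, the claim follows from $\gamma\le\Lambda$. Otherwise, Mirsky's theorem and the AM--GM inequality give
\[
\gamma^\nu\le\Lambda^r\Bigl(\frac{\nu\beta}{\nu-r}\Bigr)^{\nu-r}\le(e\Lambda)^r\beta^{\nu-r}.
\]
Taking logarithms proves the claim.
\end{proof}

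\begin{proof}[Proof of Lemma~\ref{lem:bern}]
Since $g(0)=P(0)$ and $g(m)=P(1)$, we may assume $0<x<m$. Put $\rho=x/m$, $V=m\rho(1-\rho)$ and $z=1-\rho+\rho e^{\mathrm i\theta}$. Extracting a Fourier coefficient gives
\begin{equation}\label{eq:cauchy}
g(x)\binom mx\rho^x(1-\rho)^{m-x}=\frac1{2\pi}\int_{-\pi}^{\pi}z^m\,P(\rho e^{\mathrm i\theta}/z)\,e^{-\mathrm ix\theta}\,d\theta.
\end{equation}
For $|\theta|<\pi$, the point $p=\rho e^{\mathrm i\theta}/z$ satisfies $|p|+|1-p|=1/|z|$. Write this number as $\cosh\eta$ with $\eta\ge0$. Bernstein's inequality for the ellipse with foci $0$ and $1$ states that $|P(p)|\le e^{K\eta}$. For $y\in[0,1]$,
\[
\sup_\eta\,(y\eta-\ln\cosh\eta)=\tfrac{1+y}2\ln(1+y)+\tfrac{1-y}2\ln(1-y)\le y^2.
\]
Taking $y=2K/m$ gives $e^{K\eta}\le e^{2K^2/m}|z|^{-m/2}$. Also $|z|^2=1-4\rho(1-\rho)\sin^2(\theta/2)$, so $|z|^{m/2}\le e^{-V\theta^2/\pi^2}$. The right side of~\eqref{eq:cauchy} therefore has modulus at most $e^{2K^2/m}\sqrt{\pi/(4V)}$. On the left side, $\binom mx\rho^x(1-\rho)^{m-x}\ge(8V)^{-1/2}$ by~\cite[Chapter 10, Lemma 7]{ms}. Hence $|g(x)|\le\sqrt{2\pi}\,e^{2K^2/m}$.
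\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}, lower bound]
Let $\|F-G\|_\infty\le\eps\le1$. Define the parity game $\chi_T(U)=(-1)^{|T\setminus U|}$, whose multilinear extension is $\prod_{k\in T}(2x_k-1)$. For $s=\ell$ we have $(F\chi_S)_S=2^\ell>1$, so $G\ne0$. We may therefore assume that $d$ exceeds a large absolute constant. Put $L=\ell+\ln(1/\eps)$. By increasing $\eps$ to $e^{\ell-d}$ if necessary, we may also assume $L\le d$.

\medskip\noindent\textbf{Case 1: $\ell\le d/2$ and $L\ge200$.} Set
\[
h=\lceil3\ell/4\rceil,\qquad J=\{\ell-h,\dots,h\},\qquad m=d_1-h,\qquad n=\bigl\lfloor\sqrt{mL}/400\bigr\rfloor,\qquad K=40n.
\]
Then $\ell/2\le|J|\le\ell+1$. For large $d$ we have $m\ge d/10$ and $n=\Omega(\sqrt{dL})$. Moreover, $K\le m/2$ and $4K^2/m\le L/25$.

\emph{Polynomials.} Put $p=\sin^2(\theta/2)$. The functions $\sqrt2\cos k\theta$ for $1\le k\le K$ are polynomials in $p$ of degree at most $K$. They are orthonormal for $d\theta/\pi$ on $[0,\pi]$. Let $\Gamma$ be their Gram matrix over $[\pi/3,2\pi/3]$, which corresponds to $p\in[1/4,3/4]$. The eigenvalues of $\Gamma$ lie in $[0,1]$, and
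\[
\Gamma_{kk}=\frac13+\frac{\sin(4\pi k/3)-\sin(2\pi k/3)}{2\pi k}\ge\frac13-\frac{\sqrt3}{2\pi}>\frac1{20}.
\]
The trace thus exceeds $2n$, so at least $n$ of the $40n$ eigenvalues are at least $1/40$. Choose $n$ corresponding orthonormal eigenvectors, and let $P=(P_1,\dots,P_n)^\top$ be the polynomials having them as coefficient vectors. The density of $dp$ with respect to $d\theta/\pi$ is $(\pi/2)\sin\theta$. It is at most $2$ everywhere and at least $1$ on the middle interval. Hence
\begin{equation}\label{eq:P}
\max_{p\in[0,1]}\|P(p)\|_2^2\le80n,\qquad\int_0^1PP^\top dp\preceq2\,\mathrm{Id},\qquad\int_{1/4}^{3/4}PP^\top dp\succeq\frac1{40}\,\mathrm{Id}.
\end{equation}
Write $P(p)=\sum_xg(x)\binom mxp^x(1-p)^{m-x}$ with $g(x)\in\RR^n$. Applying Lemma~\ref{lem:bern} to $y^\top P/\sqrt{80n}$ for each unit vector $y$ gives
\begin{equation}\label{eq:g}
\|g(x)\|_2^2\le720\,n\,e^{L/25}.
\end{equation}

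\emph{Probes.} In each half, mark $h$ features and call $m$ other features free. For $i\in J$ and $1\le k\le n$, let $S_i$ be the first $i$ marked features. Use the probe with set $S_i$ and game $\chi_{S_i}\cdot g_k(x)$, where $x$ is the number of free features present. Let $X$ and $Y$ be the probe matrices of $F$ and $G$. They have order $\nu=|J|n$. Multilinear extensions multiply over disjoint sets of features, so Lemma~\ref{lem:int} shows that the $(i,j)$ block of $X$ is
\[
X_{ij}=2^{i+j}\int_0^1\psi_{i+j}\,PP^\top dp.
\]
This block vanishes when $i+j>\ell$. When $i+j=\ell$, Lemma~\ref{lem:int} and~\eqref{eq:P} give $X_{ij}\succeq\gamma\,\mathrm{Id}$ with $\gamma=(3/2)^\ell/40$. The map $i\mapsto\ell-i$ reverses $J$, so $X$ is block triangular after its block columns are reversed. Thus $|\det X|\ge\gamma^\nu$. Each block has spectral norm at most $2\cdot64^\ell$, and $|J|\le2^\ell$. So $\|X\|_2\le\Lambda:=2\cdot128^\ell$.

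\emph{Error.} Each block of $X-Y$ involves a single row $S$ of $F-G$. It has the form
\[
\sum_U\pm(F-G)[S,U]\;g(x_U)\,g(y_U)^\top,
\]
where $x_U$ and $y_U$ count the free features of $U$ in the two halves. By~\eqref{eq:g}, its nuclear norm is at most $720\,n\eps e^{L/25}$. Summing over the $|J|^2$ blocks and using $\ln(\ell+1)\le1+\ell/5$, we obtain
\[
\frac{\|X-Y\|_*}{\nu\gamma}\le28800\,(\ell+1)\,(2/3)^\ell\,\eps\,e^{L/25}\le e^{12-L/5+L/25}\le e^{-L/10}.
\]
Apply Lemma~\ref{lem:det} with $\beta=\gamma e^{-L/10}$. Here
\[
\ln(e\Lambda/\beta)=1+\ln80+\ell\ln(256/3)+L/10\le5L.
\]
Therefore $\rk(G)\ge\nu/50=\Omega(\ell\sqrt{dL})$.

\medskip\noindent\textbf{Case 2: $\ell\le d/2$ and $L<200$.} Here $\ell<200$, so it suffices to prove $\rk(G)=\Omega(\sqrt d)$. Let $S=[\ell]$, and choose $m=d_1-\ell$ free features outside $S$ in each half. Let $x$ and $y$ count the free features present on the left and on the right. Put $n=\lfloor\sqrt m/(64\ell)\rfloor$, and partition $[0,1]$ into intervals $A_1,\dots,A_n$ of $\psi_\ell$-mass $1/n$.

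Use the left probes $(S,\chi_S\mathbf 1[x/m\in A_k])$ and the right probes $(\emptyset,\mathbf 1[y/m\in A_k])$. Let $X$ and $Y$ be the probe matrices of $F$ and $G$. By Lemma~\ref{lem:int},
\[
2^{-\ell}X[k,k']=\Pr[x/m\in A_k,\ y/m\in A_{k'}],
\]
where $p$ has density $\psi_\ell$ and, given $p$, the counts $x,y$ are independent $\mathrm{Binomial}(m,p)$ variables.

Apply Chebyshev's inequality at each boundary between intervals, and use $\psi_\ell\le2\ell$. The probability that $x/m$ and $p$ lie in different intervals is at most
\[
2\ell n\int_{\RR}\min\Bigl\{1,\frac1{4mz^2}\Bigr\}\,dz=\frac{4\ell n}{\sqrt m}\le\frac1{16}.
\]
The same holds for $y/m$. So $2^{-\ell}X$ is within entrywise $\ell_1$ distance $1/4$ of $\mathrm{Id}/n$. The $n^2$ product games have disjoint supports and are all evaluated at row $S$, so $X-Y$ has entrywise $\ell_1$ norm at most $1$. Thus $\|2^{-\ell}Y-\mathrm{Id}/n\|_*\le3/4$. Mirsky's theorem gives $\rk(G)\ge n/4=\Omega(\sqrt d)$.

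\medskip\noindent\textbf{Case 3: $d/2<\ell<d$.} Put $n=\lfloor\ell/20\rfloor$ and
\[
J=\{i:\ n\le i\le d_1,\ \ n\le\ell+1-i\le d_2\}.
\]
Then $|J|=\min\{d_1-n+1,\ d-\ell,\ \ell+2-2n\}\ge0.9(d-\ell)$.

For $i\in J$ and $0\le x<n$, take the left probe whose game is the parity of the first $i$ features and whose set consists of the first $i-x$ features. Define right probes $(j,y)$ in the same way, for $j\in\ell+1-J$ and $0\le y<n$. Let $X$ and $Y$ be the probe matrices of $C\mu$ and of $G-\mu+e_\emptyset e_\emptyset^\top$. They have order $\nu=|J|n\le d^2$, and $\rank Y\le\rk(G)+2$.

By~\eqref{eq:high}, the entries of $X-Y$ have modulus at most $1$. Those of $X$ have modulus at most $\|F\|_\infty+2^d\le2\cdot64^\ell$, by Lemma~\ref{lem:int}. In Lemma~\ref{lem:det} we may therefore take $\beta=d^2$ and $\Lambda=2d^2\,64^\ell$.

The M\"obius transform of $\chi_T$ is supported on the subsets of $T$ and equals $2^t$ at $T$. So the block $X_{ij}$ vanishes when $i+j\le\ell$. When $i+j=\ell+1$, equations~\eqref{eq:w} and~\eqref{eq:high} give
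\[
X_{ij}[x,y]=(-1)^{x+y+1}\,2^{\ell+1}\binom{2\ell}{\ell}^{-1}H[x,y],
\qquad H[x,y]=\binom{2\ell-x-y}{\ell}.
\]
To evaluate $\det H$, replace each row $x$ by $\sum_{k\le x}(-1)^k\binom xk(\text{row }k)$. This preserves $|\det H|$. By Pascal's rule, the new entries are
\[
\binom{2\ell-x-y}{\ell-x}=\frac{(2\ell-x-y)!}{(\ell-x)!\,(\ell-y)!}.
\]
Put $z=\ell-n+1$ and reverse both indices. Since $(2z+k+k')!=(2z+k)!\,(2z+k+1)_{k'}$, the Vandermonde determinant gives $\det[(2z+k+k')!]_{0\le k,k'<n}=\prod_{k<n}k!\,(2z+k)!$. Hence
\[
|\det H|=\prod_{k=0}^{n-1}\frac{k!\,(2z+k)!}{((z+k)!)^2}
=\prod_{k=0}^{n-1}\frac{\binom{2z+2k}{z+k}}{\binom{2z+2k}{k}}
\ge\left(\frac{\binom{2\ell}{\ell}}{4^n\binom{2\ell}{n}}\right)^{n}.
\]
The last step uses $\ell-n<z+k\le\ell$ and the fact that consecutive central binomial coefficients have ratio at most $4$. Now
\[
4^n\binom{2\ell}{n}\le(8e\ell/n)^n\le(160e)^{\ell/20}\le2^{\ell/2}.
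\]
By block triangularity, $|\det X|\ge\gamma^\nu$ with $\gamma=2^{\ell/2}$. For large $d$, Lemma~\ref{lem:det} gives
\[
\rk(G)+2\ge\nu\,\frac{(\ell/2)\ln2-2\ln d}{\ln(2e\cdot64^\ell)}\ge\frac\nu{13}=\Omega\bigl((d-\ell)d\bigr).\qedhere
\]
\end{proof}

\subsection{Exact Computation}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
The beta integral and~\eqref{eq:D} give
\[
b_R=\frac1{(\ell-1)!}\int_0^1p^{r-1}(1-p)^{\ell-1}D_Rv(p)\,dp.
\]
Put $j=|R\setminus U|$. The coefficient of $v(U)$ in $D_Rv(p)$ is $(-1)^jp^{u+j-r}(1-p)^{d-u-j}$. Its coefficient in $b_R$ is therefore
\begin{equation}\label{eq:kernel}
(-1)^j\,\frac{(u+j-1)!\,(d+\ell-u-j-1)!}{(\ell-1)!\,(d+\ell-1)!}.
\end{equation}
The cases $U=\emptyset$ and $U=[d]$ give the first two terms of~\eqref{eq:mom}.

For $0<u<d$, the coefficient equals $\omega_u\phi_\ell(j)$, where $\phi_k(j)=(-1)^j(u)_j(d-u)_{k-j}$. For $1\le j\le k$,
\begin{align*}
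\phi_k(j-1)-\phi_k(j)&=\phi_{k-1}(j-1)\bigl[(d-u+k-j)+(u+j-1)\bigr]\\
&=(d+k-1)\,\phi_{k-1}(j-1).
\end{align*}
By iteration, the $i$th forward difference of $x\mapsto\phi_\ell(r-x)$ at $x=0$ is $(d+\ell-i)_i\,\phi_{\ell-i}(r-i)=\xi_{r,i}(u)$. Newton's formula at $x=|R\cap U|$, followed by~\eqref{eq:xi}, gives
\[
\phi_\ell(j)=\sum_{I\subseteq R\cap U}\xi_{r,i}(u)=\sum_{I\subseteq R}\ \sum_{I\subseteq Q\subseteq U,\ q\le\ell}c(r,i,q).
\]
Multiply by $\omega_uv(U)$ and sum over $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
(a) Fix a chunk, and let $Z_0$ be its array as first loaded. By induction on $k$, after step $k$ every $V$ with $|V\cap[k]|\le\ell$ satisfies
\[
Z[V]=\sum_{V\subseteq V'\subseteq V\cup[k]}Z_0[V'].
\]
Indeed, entries with $k\in V$ need no change, and each other entry is the sum of two entries that were valid after step $k-1$. Taking $k=\kappa$ shows that the algorithm accumulates the correct moments.

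Since $\sum_{k\ge1}\binom{k-1}{s}2^{-k}=1$ for every $s$, the number of additions in the sweep of one chunk is
\[
\sum_{k=1}^{\kappa}2^{\kappa-k}\sum_{s\le\ell}\binom{k-1}{s}\le(\ell+1)2^\kappa.
\]
Loading the chunk takes $2^\kappa$ multiplications, and updating $M$ takes at most $N\le2^\kappa$ additions. The $2^{d-\kappa}$ chunks thus cost at most $(\ell+3)2^d$ operations. The array $Z$ has fewer than $2N$ entries.

It remains to evaluate~\eqref{eq:mom} and~\eqref{eq:b}. On the family of sets of size at most $\ell$, subset sums and signed or unsigned superset sums each take at most $\ell N$ operations in place. For each feature $k$ in turn, one performs a single addition or subtraction for every pair $(Q\setminus\{k\},Q)$ with $k\in Q$. This is valid because the family is closed under taking subsets.

For each of the $O(\ell^2)$ pairs $(r,q)$, restrict $M$ to sets of size $q$ and take superset sums. Scale the entry at $I$ by $c(r,i,q)$, taken to be zero if $i>\min\{r,q\}$. Then take subset sums and add the entries of size $r$ to $b$. Together with the two boundary terms, this evaluates~\eqref{eq:mom}. One signed superset sum and one scaling then evaluate~\eqref{eq:b}. The cost is $O(\ell^3N)$ operations and $O(N)$ memory.

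The $O(\ell^3)$ numbers $c(r,i,q)$ are forward differences of $\xi_{r,i}$ and take $O(\ell^5)$ operations to compute. The weights $\omega_u$ take $O(d)$ operations. These costs are absorbed because $N\ge\max\{2^\ell,d\}$.

(b) If $\ell\le d/3$, Hoeffding's inequality gives $N\le e^{-d/18}2^d$. Then $\ell^3N=O(2^d)$, and (a) suffices. If $\ell>d/3$, evaluate~\eqref{eq:b} directly. Apply $\mu$, divide the entry at each $T\ne\emptyset$ by $(t)_\ell$, and take superset sums. Then set the entries above level $\ell$ to zero, take signed superset sums, and multiply by $(s)_\ell$. This consists of three Kronecker powers of $2\times2$ matrices and three diagonal maps. It takes $O(d\,2^d)=O(\ell\,2^d)$ operations.

(c) We use~\cite[Theorem E(a)]{tomar}, where the zeta case is credited to an earlier preprint. It states that for every $\delta>0$ and every $2\times2$ matrix $A$ over a field, $A^{\otimes k}$ has a circuit with $O_\delta(2^k(1+k)^{1/2+\delta})$ gates. Each gate forms a linear combination of two earlier values.

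For $\ell>d/3$, apply this to the three Kronecker powers in (b). For $\ell\le d/3$, run Algorithm~\ref{alg} with $\kappa=d$. Replace its first $k_0=\min\{d,4\ell\}$ steps by $2^{d-k_0}$ full superset-sum transforms on $k_0$ features. These establish the invariant of (a) using $O_\delta(\ell^{1/2+\delta}2^d)$ gates. By Hoeffding's inequality, the remaining steps use at most
\[
\sum_{k\ge4\ell}2^{d-k-1}\sum_{s\le\ell}\binom ks\le2^d\sum_{k\ge0}e^{-k/8}=O(2^d)
\]
gates. The rest of the algorithm uses $O(2^d+\ell^3N)=O(2^d)$ gates.

Finally, for $r=\ell$ we have $E_R=(\ell)_\ell\,b_R$, and the coefficient~\eqref{eq:kernel} is nonzero for every $U$. A single top-order score therefore depends on all $2^d$ values.
\end{proof}

\end{document}
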